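# On-line perceptron learning with a gap in the Gaussian inputs: the margin sets the exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hara and Okada found that a margin $\kappa$ does not change the exponent $1/3$ of on-line perceptron learning. We show that the margin does change the exponent when the Gaussian inputs avoid a gap of half-width $\gamma>0$ around the teacher's boundary, however narrow. In the thermodynamic limit, with unit step and random initial weights, the generalization error is asymptotic to $At^{-\beta}(\log t)^{-(\beta+3)/2}$. For each $\gamma$, the exponent $\beta$ is continuous in $\kappa\ge0$ and takes every value in $[1,\infty)$. For fixed $\kappa$ it tends to $(1+2\kappa)^2$ as $\gamma\to0$, and we obtain the crossover from the one-third law explicitly. If the margin is $\alpha$ times the student's length, the exponent is $(1-\alpha/\gamma)^{-2}$ for $0\le\alpha<\gamma$, and the decay is exponential for $\alpha\ge\gamma$. The exponents $\beta$ also hold in probability for the random algorithm after $Nt$ examples, when the dimension $N$ and $t$ tend to infinity with $\log t=o(N)$.

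**Keywords:** On-line learning, Margin, Simple perceptron, Separated classes, Learning curve

**Symbols**

| Symbol | Meaning |
|---|---|
| $\boldsymbol B,\ \boldsymbol J$ | Teacher and student weight vectors |
| $l,\ R$ | Student length and overlap |
| $r,\ s$ | Student components parallel and orthogonal to the teacher; $S=s^2$ |
| $\gamma$ | Half-width of the gap |
| $K=\kappa+\alpha l$ | Margin |
| $q,\ \epsilon_g$ | Probability of an update and generalization error |
| $\phi,\ H$ | Standard Gaussian density and upper tail probability |

## 1 Introduction

A perceptron with a margin updates its weights on correctly classified examples near its decision boundary, as well as on mistakes. Hara and Okada [1] studied this rule for on-line learning from Gaussian inputs. The margin helped at early times, but every fixed margin they tested ended with the $t^{-1/3}$ law of ordinary perceptron learning [2, 3]. Their explanation was that the student's length diverges, so that the relative margin vanishes. They also tried margins proportional to the length.

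That explanation relies on examples arbitrarily close to the teacher's boundary. If the classes are separated, the length stays bounded and the margin never becomes negligible. We therefore ask: **what is the learning curve of this rule when the inputs have a gap, and does the margin then change its exponent?**

Inputs with a gap were considered by Dietrich, Opper and Sompolinsky [4], whose input model we adopt. Their replica calculation for the off-line support vector machine gave a faster than exponential decay. Exponential bounds are also known for regularized stochastic gradient descent with smooth losses under low-noise conditions [5, 6]. For the unregularized margin perceptron with bounded inputs, the classical counting of updates [7, 8] gives error bounds of order $1/t$, whatever the margin.

Without a gap, Sclocchi and Wyart [9] analyzed the hinge-loss perceptron, allowing the input density to vanish as a power at the boundary. Kühn, Thelge and Rosenow [10] derived the one-third law for softmax learning. In these works the constant-step exponent is fixed by the input distribution. We share with them the splitting of the student into an aligned part and a noise part. We know of no earlier learning curve whose exponent varies continuously with the margin.

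The mechanism can be seen for a narrow gap. An update reduces the noise part only if that part contributes less than $-1/2$ to the signed total input. The aligned part consequently grows until examples at the edge of the gap receive $\kappa+1/2$ from it. After that, an update needs a Gaussian fluctuation of size $1/2$, while a mistake needs one of size $\kappa+1/2$. Updates occur at a rate of about $1/t$, so mistakes occur at a rate of about $t^{-(1+2\kappa)^2}$.

Section 2 sets out the model, and Section 3 gives its differential equations and basic estimates. Section 4 determines the learning curve. Section 5 evaluates the exponent and the crossover, and Section 6 treats the adaptive margin. The Appendices deal with the random process at finite $N$.

## 2 Theory of on-line learning with a gap

### 2.1 Simple perceptron and assumptions

The teacher has $|\boldsymbol B|=\sqrt N$ and outputs $\operatorname{sgn}(v)$, where $v=\boldsymbol B\cdot\boldsymbol x$. The student outputs $\operatorname{sgn}(\boldsymbol J\cdot\boldsymbol x)$ and has $|\boldsymbol J|=l\sqrt N$. Its initial components are independent standard Gaussians.

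Each input is drawn afresh from $\mathcal N(0,I/N)$ conditioned on $|v|\ge\gamma$, where $\gamma>0$. Thus $w=|v|$ has density

$$p(w)=\phi(w)/H(\gamma),\qquad w\ge\gamma .$$

The generalization error is measured with the same distribution.

### 2.2 Order parameters and generalization error

Let $R=\boldsymbol B\cdot\boldsymbol J/(Nl)$, $r=lR$ and $S=s^2=l^2-r^2$. Then

$$\operatorname{sgn}(v)\,\boldsymbol J\cdot\boldsymbol x=rw+s\xi ,$$

where $\xi$ is a standard Gaussian independent of $w$. Hence

$$\epsilon_g=P(rw+s\xi<0).$$

## 3 Formulation

### 3.1 Learning equation and differential equations

The rule is

$$\boldsymbol J^{m+1}=\boldsymbol J^m+\Theta\big(K-\operatorname{sgn}(v)\,\boldsymbol J^m\cdot\boldsymbol x\big)\operatorname{sgn}(v)\,\boldsymbol x,\qquad K=\kappa+\alpha l, \tag{1}$$

with $\kappa,\alpha\ge0$ and $\Theta$ the unit step function. The fixed margin of [1] is $\alpha=0$, and the adaptive margin is $\kappa=0$.

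Let $U=\{rw+s\xi<K\}$ be the event of an update, and define

$$q=P(U),\qquad \bar w=\langle w\mid U\rangle,\qquad h=\langle -s\xi\mid U\rangle .$$

With $t=m/N$ and $N\to\infty$, the order parameters obey

$$\dot r=q\bar w,\qquad \dot S=q(1-2h),\qquad r(0)=0,\quad S(0)=1. \tag{2}$$

These are the equations of [1] in other coordinates, averaged over the new input distribution. Appendix A derives them. Except in Theorem 2 and the Appendices, all statements concern the solution of (2).

### 3.2 Estimates of the averages

Put

$$\Delta=\gamma r-K,\qquad z=\Delta/s,\qquad \mu_k(z)=\int_0^\infty X^k\phi(z+X)\,dX .$$

The quantity $\Delta$ is the amount by which the aligned part clears the margin at the edge of the gap. The error $\epsilon_g$ is the value of $q$ at $K=0$.

**Lemma 1.** Let $r,s>0$.

**(a)** With $g=\sqrt{\Delta^2+8S}-\Delta$, we have $g/4\le h-\Delta\le g/2$.

**(b)** $\gamma\le\bar w\le\gamma+\min\{1,(h-\Delta)/r\}$.

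**(c)** Let $s\to0$, with $\gamma$ bounded, $r$ bounded away from zero, and $\Delta$ in a compact subset of $(0,\infty)$. Then, uniformly,

$$q\sim \frac{p(\gamma)s^3}{r\Delta^2}\,\phi(z),\qquad h-\Delta\sim\frac{2S}{\Delta},\qquad \langle\xi^4\mid U\rangle=O(S^{-2}).$$

**(d)** Let $s/r\to0$, with $\gamma$ and $z$ bounded. Then, uniformly,

$$q\sim p(\gamma)\frac sr\,\mu_1,\qquad h\sim s\frac{\mu_0}{\mu_1},\qquad \bar w-\gamma\sim\frac{s\mu_2}{2r\mu_1}.$$

*Proof.* Set $X=-\xi-z$, so that $U=\{w-\gamma<sX/r\}$ and $h=\Delta+s\langle X\mid U\rangle$. Let $F(e)=P(w<\gamma+e)$. Given $U$, the variable $X$ has density

$$q^{-1}\phi(z+X)F(sX/r),\qquad X>0. \tag{3}$$

The function $F$ increases, and $F(e)/e$ decreases from $p(\gamma)$. Weighting by an increasing function raises a mean, and weighting by a decreasing function lowers it. Hence

$$\mu_1/\mu_0\le\langle X\mid U\rangle\le\mu_2/\mu_1 .$$

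Write $\nu_k=\mu_k/\mu_{k-1}$. Integration by parts gives $\nu_k(\nu_{k+1}+z)=k$, and the Cauchy–Schwarz inequality gives $\nu_3\ge\nu_2$. Therefore

$$\nu_2\le\frac{\sqrt{z^2+8}-z}{2},\qquad \nu_1=\frac1{\nu_2+z}\ge\frac{\sqrt{z^2+8}-z}{4}.$$

This proves (a). The last inequality is Sampford's [11].

For (b), $P(U\mid w)$ decreases in $w$, so $\bar w\le\langle w\rangle<\gamma+1$. Also $w-\gamma<sX/r$ on $U$.

For (c), substitute $X=x/z$ in (3). The weight, divided by $p(\gamma)\phi(z)s/(rz)$, is at most $xe^{-x}$ and converges to it. Dominated convergence gives the asymptotics of $q$ and of all moments of $x$, whose mean tends to $2$.

For (d), apply dominated convergence directly to (3), using $z+\nu_2=1/\nu_1$. The last formula follows in the same way from $\langle(w-\gamma)\mathbf 1_{\{w<\gamma+e\}}\rangle\sim p(\gamma)e^2/2$. ∎

Both bounds on $h$ in (a) increase with $\Delta$ and with $S$. We also use the number of updates per dimension,

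$$n(t)=\int_0^tq\,dt' .$$

**Lemma 2.** The solution of (2) exists for all $t\ge0$, with $S>0$, and

$$\gamma n\le r\le(\gamma+1)n,\qquad S\le1+n. \tag{4}$$

If $n(\infty)<\infty$, then $r\uparrow r_\infty$, $S\to0$ and $\Delta\to\Delta_\infty>1/2$.

*Proof.* The vector field is smooth for $S>0$. Integrating over $\xi$ gives

$$0<qh=s\Big\langle\phi\Big(\frac{K-rw}{s}\Big)\Big\rangle\le p(\gamma)\frac Sr. \tag{5}$$

Together with Lemma 1(b), this gives (4) and prevents $S$ from reaching zero in finite time.

Suppose $n(\infty)<\infty$. Then $r$ converges. So does $S$, because $S-n$ is decreasing and bounded below. A positive limit of $S$ would give a positive limit of $q$, so $S\to0$. Thus $\Delta\to\Delta_\infty=(\gamma-\alpha)r_\infty-\kappa$.

Assume $\Delta_\infty\le1/2$. Since $\Delta\le(\gamma-\alpha)r-\kappa$ and $r$ increases, we then have $\Delta\le1/2$ at all times. Lemma 1(a) yields $h\le1/2+4S$, and so $dS/dn\ge-8S$. This gives $S\ge e^{-8n(\infty)}$, a contradiction. ∎

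## 4 Results

**Theorem 1.** Let $\gamma>0$, $\kappa\ge0$ and $0\le\alpha<\gamma$. Then $r\uparrow r_\infty<\infty$, $S\to0$ and $\Delta\to\Delta_\infty>1/2$. For some constant $A>0$,

$$\epsilon_g(t)\sim A\,t^{-\beta}(\log t)^{-(\beta+3)/2},\qquad \beta=\Big(\frac{\gamma r_\infty}{\Delta_\infty}\Big)^2. \tag{6}$$

*Proof.* We begin with Novikoff's argument [7]. From (2),

$$\frac{d(l^2)}{dn}=2\langle rw+s\xi\mid U\rangle+1\le2K+1,$$

so $dl/dn\le\alpha+(2\kappa+1)/(2l)$. On the other hand, $l\ge r\ge\gamma n$. If $n\to\infty$, these inequalities give $\gamma\le\limsup l/n\le\alpha$, which is false. Lemma 2 therefore applies.

Put $D_\infty=\Delta_\infty-1/2>0$. By Lemma 1(b) and (c), $dr/dn\to\gamma$ and $dS/dn\to-2D_\infty$. Hence

$$\frac{r_\infty-r}{S}\to\frac{\gamma}{2D_\infty},\qquad \frac{l-r}{S}\to\frac1{2r_\infty}.$$

Let $Y=\Delta_\infty^2/(2S)$. The last display shows that both $\Delta^2/(2S)-Y$ and $\gamma^2r^2/(2S)-\beta Y$ have finite limits. Apply Lemma 1(c) once with the margin $K$ and once with margin zero:

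$$q\sim C_1Y^{-3/2}e^{-Y},\qquad \epsilon_g\sim C_2Y^{-3/2}e^{-\beta Y}. \tag{7}$$

Here and below, the $C_i$ are positive constants.

Since $\dot S\sim-2D_\infty q$, we have $\dot Y\sim C_3Y^{1/2}e^{-Y}$. The derivative of $Y^{-1/2}e^Y$ therefore tends to $C_3$. It follows that $Y\sim\log t$ and $e^Y\sim C_3t(\log t)^{1/2}$. Substitution in (7) gives (6). ∎

The proof also shows that $q\sim C_4/(t\log^2t)$ and $1-R\sim C_5/\log t$. Neither of these rates depends on the margin, although the rate of the error does.

Theorem 1 takes $N\to\infty$ before $t\to\infty$, and it concerns rare inputs. One might worry that the exponent is an artifact of this order of limits. The next theorem shows that it holds throughout the subexponential range.

**Theorem 2.** Keep the assumptions of Theorem 1, and let $t_N\to\infty$ with $\log t_N=o(N)$. The generalization error of the random process (1) after $\lfloor Nt_N\rfloor$ examples satisfies

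$$\frac{\log\epsilon_g}{\log t_N}\to-\beta\quad\text{in probability as }N\to\infty .$$

The proof is in Appendix B.

## 5 Asymptotic property

In this section $\alpha=0$. Then $\gamma r_\infty=\Delta_\infty+\kappa$, so

$$\sqrt\beta=1+\kappa/\Delta_\infty. \tag{8}$$

### 5.1 Value of the exponent

**Theorem 3.** Let $\alpha=0$.

**(i)** $\beta=1$ for $\kappa=0$, and $1<\beta<(1+2\kappa)^2$ for $\kappa>0$.

**(ii)** For fixed $\gamma>0$, $\beta$ is continuous in $\kappa$ and tends to infinity with $\kappa$. It therefore takes every value in $[1,\infty)$.

**(iii)** For fixed $\kappa\ge0$ and $\gamma\to0$,

$$\Delta_\infty=\frac12+\frac{\gamma^2}{8}+o(\gamma^2),\qquad \sqrt\beta=1+2\kappa-\frac{\kappa\gamma^2}{2}+o(\gamma^2).$$

*Proof.* Part (i) follows from (8) and $\Delta_\infty>1/2$.

The quantity $D=\Delta-1/2$ increases strictly from $-\kappa-1/2$ to $D_\infty>0$, so we can use it as the independent variable:

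$$\gamma\bar w\,\frac{dS}{dD}=-2D-2(h-\Delta). \tag{9}$$

Recall that $h>\Delta$. Integrating from any $D\ge0$ to $D_\infty$ gives

$$D^2\le D_\infty^2\le D^2+\gamma W S(D), \tag{10}$$

where $W\le\gamma+1$ is the supremum of $\bar w$ on that interval.

*Part (ii).* At $D=0$, (4) gives $S\le1+(\kappa+1/2)/\gamma^2$. By (10), $D_\infty=O(\sqrt\kappa)$ as $\kappa\to\infty$, and so $\beta\to\infty$ by (8).

For continuity, apply (10) at a large fixed time $T$. Both $D$ and $S$ at time $T$ are continuous in $\kappa$. At any given $\kappa$, we can choose $T$ so that $D>0$ and $S$ is as small as we like.

*Part (iii).* Let $\gamma\le1$. All constants now depend only on $\kappa$. Since $\Delta\ge-\kappa$, Lemma 1(a) gives $h>1/2$ whenever $S\ge S_1=(1+\kappa)(1+2\kappa)$. Thus

$$S\le S_1\quad\text{at all times}, \tag{11}$$

and $D_\infty^2\le2S_1$ by (10).

On $-1/4\le D<D_\infty$, put $a=2(h-\Delta)/S$ and $b=\bar w/\gamma$. Here $\Delta$ is bounded, $\Delta\ge1/4$ and $\gamma r\ge1/4$. Lemma 1(a) and (b) give

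$$a_0\le a\le16,\qquad 1\le b\le1+32S$$

for a constant $a_0>0$. So $\lambda=a/b$ is at least a constant $\lambda_0>0$. Equation (9) reads $\gamma^2b\,dS/dD=-2D-aS$, and variation of constants gives

$$S(D)=S(-\tfrac14)\,e^{-\gamma^{-2}\int_{-1/4}^D\lambda}-\frac{2}{\gamma^2}\int_{-1/4}^D\frac{D'}{b}\,e^{-\gamma^{-2}\int_{D'}^D\lambda}\,dD'. \tag{12}$$

For $-1/8\le D\le0$ this implies $S(D)=O(|D|+\gamma^2)$. Since $W=O(\gamma)$, (10) at $D=0$ gives $D_\infty=O(\gamma^2)$. Also, $S$ decreases for $D\ge0$. Consequently $S=O(\gamma)$ and $\Delta=1/2+O(\gamma)$ throughout $-\gamma\le D<D_\infty$. By Lemma 1(c), $a\to8$ and $b\to1$ uniformly on this interval.

Now let $D\to D_\infty$ in (12), so that the left side vanishes. Substitute $D'=D_\infty-\gamma^2x$ and divide by $\gamma^2$. The first term is exponentially small, and the integrand is $O((1+x)e^{-\lambda_0x})$. Dominated convergence gives

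$$\int_0^\infty\Big(\frac{D_\infty}{\gamma^2}-x\Big)e^{-8x}\,dx\to0 .$$

Thus $D_\infty/\gamma^2\to1/8$, and (8) completes the proof. ∎

For $\kappa=1$ and $\kappa=10$, two of the margins tested in [1], the exponents for a narrow gap are close to $9$ and $441$.

Rescaling $\boldsymbol J$ gives another reading of the theorem. Stochastic gradient descent on the hinge loss, with step $\eta$ and initial variance $\eta^2$, is the case $\kappa=1/\eta$. Its exponent for a narrow gap is close to $(1+2/\eta)^2$.

### 5.2 Crossover from the one-third law

The limits $\gamma\to0$ and $t\to\infty$ do not commute. To describe the passage between them, define

$$s_*(z)=\frac{\mu_1(z)}{2\mu_0(z)},\qquad \rho(z)=\kappa+zs_*(z).$$

The function $\rho$ has positive derivative and increases from $-\infty$ to $\kappa+1/2$. For $z\le0$ this holds because $s_*$ is positive and decreasing. For $z>0$, the quantity $2zs_*$ is the mean of $x>0$ under the weight $e^{-x-x^2/(2z^2)}$. It tends to $1$, and its derivative is $\operatorname{Cov}(x,x^2)/z^3$, which is positive and asymptotic to $4/z^3$.

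Let $z_0$ be the zero of $\rho$, and let $p_0=\sqrt{2/\pi}$. Define $\mathcal E_\kappa$ parametrically for $z>z_0$ by

$$\tau(z)=\int_{z_0}^z\frac{2\rho^2\rho'\,dz'}{p_0s_*(2\rho\mu_1+s_*\mu_2)},\qquad \mathcal E_\kappa(\tau(z))=p_0\frac{s_*}{\rho}\,\mu_1\Big(\frac{\rho}{s_*}\Big). \tag{13}$$

**Theorem 4.** Let $\alpha=0$ and $\kappa\ge0$. For each $\tau>0$,

$$\lim_{\gamma\to0}\gamma^{-1}\epsilon_g(\tau/\gamma^3)=\mathcal E_\kappa(\tau).$$

Moreover, $\mathcal E_\kappa(\tau)\sim c_\kappa\tau^{-1/3}$ as $\tau\to0$, with $c_\kappa>0$, and $\mathcal E_\kappa(\tau)=\tau^{-(1+2\kappa)^2+o(1)}$ as $\tau\to\infty$.

*Proof.* As $z\downarrow z_0$, (13) gives

$$\tau\sim\frac{2\rho^3}{3p_0s_*^2\mu_2(z_0)},\qquad \mathcal E_\kappa\sim\frac{s_*}{\pi\rho}.$$

As $z\to\infty$, we have $\mu_k\sim k!\,\phi(z)z^{-k-1}$, $\rho'\sim2/z^3$ and $\rho/s_*\sim(1+2\kappa)z$. Hence $\log\tau\sim z^2/2$ and $\log\mathcal E_\kappa\sim-(1+2\kappa)^2z^2/2$. This proves both asymptotic formulas and shows that $\tau$ ranges over $(0,\infty)$.

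Let $\gamma\le1$, and fix $0<\rho_1<\rho_2<\kappa+1/2$. While $\gamma r\le\rho_2$, Lemma 1(a) gives $h<1/2$ for all sufficiently small $S$. Together with (11), this gives $S_0\le S\le S_1$ for some $S_0>0$ independent of $\gamma$ and $\rho_1$.

For $\gamma r\in[\rho_1/2,\rho_2]$, Lemma 1(d) applies uniformly as $\gamma\to0$, so

$$\gamma\bar w\,\frac{dS}{d(\gamma r)}=1-\frac{s}{s_*(\Delta/s)}+o(1),\qquad \gamma\bar w\le2\gamma .$$

At fixed $\Delta$, the ratio $s/s_*(\Delta/s)$ increases strictly with $s$. This is clear for $\Delta=0$, and otherwise the ratio is $\Delta/(zs_*(z))$ with $z=\Delta/s$. It equals $1$ exactly on the curve $(\gamma r,s)=(\rho(z),s_*(z))$.

Outside any fixed neighbourhood of this curve, $S$ therefore moves toward it with a slope that tends to infinity. The trajectory converges to the curve uniformly on $[\rho_1,\rho_2]$. There, Lemma 1(d) gives

$$\gamma^{-3}\frac{d(\gamma r)}{dt}\to\frac{p_0s_*(2\rho\mu_1+s_*\mu_2)}{2\rho^2},\qquad \frac{\epsilon_g}{\gamma}\to p_0\frac{s_*}{\rho}\,\mu_1\Big(\frac\rho{s_*}\Big).$$

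It remains to bound the time spent at $\gamma r\le\rho_1$. Every input with $w\le\gamma+1/(1+r)$ and $\xi<-(\rho_2+1)/\sqrt{S_0}$ causes an update, so $\dot r\ge c/(1+r)^2$ for a constant $c>0$. This time, multiplied by $\gamma^3$, is thus $O((\gamma+\rho_1)^3)$.

Letting $\gamma\to0$ and then $\rho_1\to0$ shows that the scaled time at which $\gamma r=\rho(z)$ tends to $\tau(z)$. Inverting this monotone relation proves the theorem. ∎

For $\kappa=0$ the calculation gives $c_0=(2/3)^{1/3}/\pi$, the known constant of perceptron learning without a gap.

## 6 Adaptive margin control

We now take $K=\alpha l$, as in Section 6 of [1]. Such rules are known to terminate on finite data sets when $\alpha$ is below the attainable margin (see [12]). In the present model the learning curve is explicit on both sides of $\alpha=\gamma$.

**Theorem 5.** Let $\kappa=0$ and $\gamma>0$.

**(i)** If $0\le\alpha<\gamma$, then (6) holds with $\beta=(1-\alpha/\gamma)^{-2}$.

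**(ii)** If $\alpha\ge\gamma$, then $t^{-1}\log\epsilon_g(t)\to-I(\alpha)$, where

$$I(\gamma)=\gamma^3p(\gamma),\qquad I(\alpha)=\frac{\gamma^2}{2}\,\frac{p(\gamma)^2-p(\alpha)^2}{\int_\gamma^\alpha p(w)\,dw}\quad(\alpha>\gamma).$$

*Proof.* Part (i) is Theorem 1 with $\Delta_\infty=(\gamma-\alpha)r_\infty$.

If $\alpha\ge\gamma$, then $\Delta\le0$, so $n\to\infty$ by Lemma 2. By (4), $s/r\to0$. The error depends only on $s/r$, so Lemma 1(c) with $r=1$ and $K=0$ gives

$$\log\epsilon_g\sim-\frac{\gamma^2r^2}{2S}. \tag{14}$$

*The case $\alpha>\gamma$.* Since $l/r\to1$,

$$q\to q_*=\int_\gamma^\alpha p(w)\,dw,\qquad \dot r\to a_*=\int_\gamma^\alpha wp(w)\,dw=p(\gamma)-p(\alpha).$$

Changing variables in the average in (5) gives $qh=(p(\alpha)+o(1))S/r$. Therefore

$$\dot S=q_*+o(1)-\Big(\frac{2p(\alpha)}{a_*}+o(1)\Big)\frac St .$$

Comparison with linear equations gives $S/t\to q_*a_*/(a_*+2p(\alpha))$. Thus $r^2/(St)\to(p(\gamma)^2-p(\alpha)^2)/q_*$, and (14) gives $I(\alpha)$.

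*The case $\alpha=\gamma$.* Now $z=-\gamma s/(r+l)\to0$, so Lemma 1(d) applies with $\mu_0\to1/2$ and $\mu_1\to\phi(0)$. It gives

$$\frac{dS}{dn}=1-(1+o(1))\frac{s}{\phi(0)} .$$

Since $n\to\infty$, we obtain $s\to\phi(0)$. The same lemma gives $\bar w\to\gamma$ and $r\dot r\to\gamma p(\gamma)\phi(0)^2$. Hence $r^2/S\sim2\gamma p(\gamma)t$, and (14) gives $I(\gamma)$. ∎

The power-law exponent diverges as $\alpha\uparrow\gamma$. At $\alpha=\gamma$, the exponential rate jumps from zero to $\gamma^3p(\gamma)$.

Hebbian learning has $\dot r=p(\gamma)$ and $\dot S=1$, so its rate is $\gamma^2p(\gamma)^2/2$. Because $\phi(\alpha)^2=o(H(\alpha))$, every sufficiently large finite $\alpha$ has a strictly larger rate.

## 7 Conclusions

For Gaussian inputs with a gap, the margin controls the asymptotic law of on-line perceptron learning. In the thermodynamic limit:

| Margin | Generalization error |
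|---|---|
| $0$ | $At^{-1}(\log t)^{-2}$ |
| Fixed $\kappa>0$ | $t^{-\beta+o(1)}$, with $\beta\to(1+2\kappa)^2$ as $\gamma\to0$ |
| $\alpha l$, $\alpha<\gamma$ | $t^{-(1-\alpha/\gamma)^{-2}+o(1)}$ |
| $\alpha l$, $\alpha\ge\gamma$ | $e^{-(I(\alpha)+o(1))t}$ |

For a narrow gap and a fixed margin, the one-third law gives way to the new law at times of order $\gamma^{-3}$. The power-law exponents hold for the random algorithm at all diverging times that are subexponential in $N$. We have not treated longer times, label noise, or non-Gaussian components orthogonal to the teacher.

## Appendix A: Derivation of the differential equations

At finite $N$, the pair $(r,S)$ is a Markov chain. It stays fixed unless $U$ occurs, in which case it moves to

$$r^+=r+\frac wN,\qquad S^+=\Big(s+\frac\xi N\Big)^2+\frac{\chi^2}{N^2}. \tag{15}$$

Here $\chi^2$ is an independent chi-squared variable with $N-2$ degrees of freedom. The mean increments are exactly

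$$N\langle r^+-r\rangle=q\bar w,\qquad N\langle S^+-S\rangle=q\Big(1-2h+\frac{\langle\xi^2\mid U\rangle-2}{N}\Big). \tag{16}$$

On compact subsets of $\{S>0\}$, these differ from the right sides of (2) by $O(1/N)$, and the increments have second moments $O(N^{-2})$. The initial state tends to $(0,1)$ in probability.

Fix $T$, and stop the chain when it leaves a compact neighbourhood of the solution of (2) on $[0,T]$. By Doob's inequality, its martingale part is $O(N^{-1/2})$ in probability over $NT$ steps. Gronwall's inequality then gives uniform convergence to (2) on $[0,T]$ in probability. This is the usual self-averaging argument [13].

## Appendix B: Proof of Theorem 2

We write "w.h.p." for a probability tending to one as $N\to\infty$. Fix $0<\eta<1/4$ and put

$$M=\lfloor Nt_N\rfloor,\qquad \Lambda=\log t_N,\qquad \sigma_a=\frac{\Delta_\infty^2}{2a\Lambda}.$$

For fixed $a>0$, we have $\sigma_a\to0$ and $N\sigma_a\to\infty$. Consider the region

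$$\mathcal R=\{|r-r_\infty|\le\delta,\ \sigma_2<S\le\delta\}.$$

Choose $\delta$ small, depending on $\eta$. In $\mathcal R$ we have $1/S=o(N)$. For large $N$, Lemma 1, (15) and (16) then give

$$-Cq\le N\langle S^+-S\rangle\le-D_\infty q,\qquad N^2\langle(S^+-S)^2\rangle\le Cq,\qquad N\langle r^+-r\rangle\le Cq. \tag{17}$$

Here $C$ denotes a constant that may change from line to line. By Lemma 1(c), we may also assume that in $\mathcal R$

$$\log\frac1q\ \text{ and }\ \frac1\beta\log\frac1{\epsilon_g}\quad\text{both lie between}\quad\Big(1\pm\frac\eta2\Big)\frac{\Delta_\infty^2}{2S}. \tag{18}$$

In particular, in $\mathcal R$,

$$S\ge\sigma_{1-\eta}\Rightarrow q\ge t_N^{-1+\eta/2},\qquad S\le\sigma_{1+\eta}\Rightarrow q\le t_N^{-1-\eta/4}. \tag{19}$$

**Step 1: confinement.** Let $0<\delta'<\delta$. By Theorem 1 and Appendix A, there is a fixed $T$ such that, at $m_0=\lfloor NT\rfloor$, w.h.p. $|r-r_\infty|<\delta/2$ and $\sigma_{1/2}<S<\delta'$. Condition on such a state, and stop the chain at its first exit time $m_*$ from $\mathcal R$.

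By (17), the stopped $S$ is a nonnegative supermartingale. For any stopping time $m'\in[m_0,m_*]$, let $E_{m'}$ denote expectation given the history up to $m'$. Then

$$E_{m'}\sum_{m'\le m<m_*}q_m\le\frac{NS_{m'}}{D_\infty}. \tag{20}$$

The expected total increase of $r$ is therefore at most $C\delta'$. By Markov's inequality and the maximal inequality for supermartingales, the probability of an exit with $r>r_\infty+\delta$ or $S>\delta$ is at most $C\delta'/\delta$.

Also by (17) and (20), the martingale part of $S$ after $m'$ has total variance at most $CS_{m'}/N$. Suppose $S_{m'}\le\sigma_{1/2}$. Doob's inequality then bounds this part, uniformly in time, by

$$O\big((N\Lambda)^{-1/2}\big)=o(1/\Lambda)\quad\text{in probability}. \tag{21}$$

**Step 2: upper bound on $S$.** Let $m_1$ be the first time after $m_0$ with $S\le\sigma_{1-\eta}$. By (19) and (20),

$$E[\min(m_1,m_*)-m_0]\le CNt_N^{1-\eta/2}=o(M).$$

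So w.h.p. $\min(m_1,m_*)<M$. The drift of $S$ is negative. By (21), w.h.p. $S\le\sigma_{1-2\eta}$ at all times from $m_1$ to $m_*$.

**Step 3: lower bound on $S$.** Let $m_2$ be the first time after $m_0$ with $S\le\sigma_{1+2\eta}$, and suppose $m_2\le\min(M,m_*)$.

By (15), one step reduces $s$ by at most $|\xi|/N$. W.h.p. all $|\xi|$ up to time $M$ are at most $2\sqrt{\log M}$. Since $\Lambda\log M=o(N^2)$, each such reduction is $o(\Lambda^{-1/2})$. Hence $S_{m_2}=(1-o(1))\sigma_{1+2\eta}$.

By (21), w.h.p. $S\le\sigma_{1+\eta}$ from $m_2$ to $m_*$. By (17) and (19), the total drift from $m_2$ to $\min(M,m_*)$ then has size at most $Ct_N^{-\eta/4}=o(1/\Lambda)$. Using (21) once more, w.h.p.

$$S\ge\sigma_{1+3\eta}>\sigma_2\quad\text{up to time }\min(M,m_*).$$

The same bound holds trivially if $m_2>\min(M,m_*)$. Thus w.h.p. the chain does not exit through $S\le\sigma_2$ by time $M$.

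**Conclusion.** With probability at least $1-C\delta'/\delta-o(1)$, we have $m_*>M$ and

$$\sigma_{1+3\eta}\le S_M\le\sigma_{1-2\eta}.$$

By (18), $\log(1/\epsilon_g)=\beta\Lambda(1+O(\eta))$ on this event. Letting $N\to\infty$, then $\delta'\to0$, and finally $\eta\to0$ proves the theorem. ∎
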